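# A short proof of the convergence theorem for the greedy average block Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wen, Yin, Liao and Huang bounded the error reduction in one step of the greedy average block Kaczmarz (GABK) method. Their bound concerns the distance to the least-norm solution of a consistent linear system without zero rows, for an initial vector in the row space. We give a simpler proof of it, with the same constant. The proof needs no estimate of the extrapolated stepsize. It uses one orthogonality relation twice: the Euclidean theorem of Pythagoras gives the decrease of the error, and a weighted one bounds that decrease from below. Under the same assumptions, the argument also gives a linear rate that is independent of the weights.

**Keywords:** block Kaczmarz; greedy strategy; extrapolated stepsize; orthogonal projection; linear convergence

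**Mathematics Subject Classification:** 65F10

## 1. Introduction

Consider a consistent system of linear equations

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has nonzero rows $A^{(1)},\dots,A^{(m)}$ and $b\in\mathbb R^m$ has entries $b^{(1)},\dots,b^{(m)}$. For an index set $\mathcal J$, we write $A_{\mathcal J}$ and $b_{\mathcal J}$ for the corresponding rows and entries.

The Kaczmarz method [1] solves (1.1) by projecting onto one equation at a time. Its block version

$$x_{k+1}=x_k+A_{\mathcal J_k}^\dagger(b_{\mathcal J_k}-A_{\mathcal J_k}x_k) \tag{1.2}$$

goes back to Elfving [2], and Needell and Tropp [3] analyzed it for random blocks. Niu and Zheng [4] chose the blocks greedily, following the single-row rule of Bai and Wu [5]. Necoara [6] analyzed methods that replace the pseudoinverse by an average of single-row projections with an extrapolated stepsize, a device found in the work of Pierra [7]. Wen, Yin, Liao and Huang [8] combined greedy blocks with Necoara's adaptive stepsize to obtain the GABK method. Their main theorem is its convergence estimate [8, Theorem 2.1].

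The central step of the proof in [8] is a lower bound for the stepsize. The stepsize is rewritten with square roots of the weights and bounded by a Rayleigh quotient estimate for a row Gram matrix. That matrix is exchanged for the column Gram matrix with the same nonzero eigenvalues, and an eigenvalue comparison then removes the weights. The most compact version that we know is that of Zeng, Han, Su and Xie [9, Theorem 3.3 and Remark 3.6], for randomized blocks. It has the same stages, with the square roots stored in a sketching matrix. The analyses of related greedy methods by Xiao, Yin and Zheng [10, Theorem 2.1] and by Sun and Qin [11, Theorem 3.1] bound the analogous quotient for special weights. One can also bound the quotient through the operator inequality $M^2\preceq\lambda_{\max}(M)M$, which Necoara uses for constant stepsizes [6, Theorem 4.1].

In this paper we remove the stepsize estimate from the proof. Our model is the analysis of the exact iteration (1.2), as in [3] and [11, Theorem 2.1]. There the component $p$ removed from the error $e$ satisfies $A_{\mathcal J_k}p=A_{\mathcal J_k}e$, so a large block residual forces a long step. This equality generally fails for an averaged step. We observe that it survives as an inequality between weighted norms, in the direction that is needed. The proof then requires no matrix square root, no exchange of Gram matrices and no operator inequality for $M^2$.

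The ingredients are classical. The interpretation of the step as an orthogonal projection appears in [9, 10], and the weighted orthogonality that we use is the orthogonality of consecutive residuals in Craig's minimal error method [12]. Our treatment of the greedy threshold is the standard one [5, 8, 13]. The contribution is to use the weighted orthogonality in place of the stepsize estimate, which we have not seen done for these methods.

Section 2 states the algorithm and proves the theorem. Section 3 gives two examples concerning its statement, and Section 4 concludes.

## 2. Convergence of the greedy average block Kaczmarz algorithm

Algorithm 1 is the method of [8]. There the weights lie in $(0,1)$ and sum to one. We do not need this normalization, and we allow the weight $1$ so that blocks with a single row are included.

**Algorithm 1** (GABK [8]). Given $A$, $b$, $x_0$ and $\zeta,\delta\in(0,1]$, repeat the following for $k=0,1,\dots$ while $Ax_k\ne b$.

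1. Compute
$$\gamma_k(i)=\frac{|A^{(i)}x_k-b^{(i)}|^2}{\|A^{(i)}\|_2^2},\qquad \varepsilon_k=\zeta\max_{1\le i\le m}\gamma_k(i),\qquad \mathcal J_k=\{i:\gamma_k(i)\ge\varepsilon_k\}.$$
2. Choose weights $\omega_i^k\in(0,1]$ for $i\in\mathcal J_k$, and form
$$d_k=\sum_{i\in\mathcal J_k}\omega_i^k\,\frac{A^{(i)}x_k-b^{(i)}}{\|A^{(i)}\|_2^2}\,(A^{(i)})^T.$$
3. Set
$$x_{k+1}=x_k-\alpha_kd_k,\qquad \alpha_k=(2-\delta)\,\frac{\sum_{i\in\mathcal J_k}\omega_i^k\gamma_k(i)}{\|d_k\|_2^2}.$$

Let $\sigma_{\min}(A)$ be the smallest nonzero singular value of $A$, and put

$$P_i=\frac{(A^{(i)})^TA^{(i)}}{\|A^{(i)}\|_2^2},\qquad D_k=\sum_{i\in\mathcal J_k}P_i=A_{\mathcal J_k}^T\operatorname{diag}\big(\|A^{(i)}\|_2^{-2},\,i\in\mathcal J_k\big)A_{\mathcal J_k}.$$

Each $P_i$ is symmetric positive semidefinite. The proof rests on the following lemma.

**Lemma 2.1.** *Let $M$ be symmetric positive semidefinite, let $Me\neq0$, and let $p$ be the orthogonal projection of $e$ onto the line spanned by $Me$. Then, for every real $\delta$,*

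$$\|e-(2-\delta)p\|_2^2=\|e\|_2^2-\delta(2-\delta)\|p\|_2^2, \tag{2.1}$$

$$p^TMp\ \ge\ e^TMe. \tag{2.2}$$

*Proof.* The vector $r=e-p$ is orthogonal to the line, hence to both $p$ and $Me$. From $r^Tp=0$ we get $\|r+(\delta-1)p\|_2^2=\|e\|_2^2-\|p\|_2^2+(1-\delta)^2\|p\|_2^2$, which is (2.1). From $r^TMe=0$ and $p=e-r$ we get $p^TMp=e^TMe+r^TMr$, which gives (2.2). □

Thus the triangle with sides $e$, $p$ and $r$ is right-angled in two ways. In the Euclidean norm its hypotenuse is $e$. In the seminorm defined by $M$ its hypotenuse is $p$.

**Theorem 2.1** ([8, Theorem 2.1]). *Let (1.1) be consistent with no zero rows, and let $x^*=A^\dagger b$ be its least-norm solution. Run Algorithm 1 from $x_0\in\operatorname{range}(A^T)$, and set*

$$\omega_{\min}=\inf_{k,\ i\in\mathcal J_k}\omega_i^k,\qquad \omega_{\max}=\sup_{k,\ i\in\mathcal J_k}\omega_i^k,\qquad \lambda_{\max}^{block}=\max_k\lambda_{\max}(D_k).$$

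*Then every step is well defined and satisfies*

$$\|x_{k+1}-x^*\|_2^2\le\left(1-\frac{\delta(2-\delta)\,\zeta\,|\mathcal J_k|\,\omega_{\min}\,\sigma_{\min}^2(A)}{\omega_{\max}\,\lambda_{\max}^{block}\,\|A\|_F^2}\right)\|x_k-x^*\|_2^2. \tag{2.3}$$

*Proof.* Put $e=x_k-x^*$ and $M=\sum_{i\in\mathcal J_k}\omega_i^kP_i$. Since $Ax_k-b=Ae$, we have $d_k=Me$ and $e^TMe=\sum_{i\in\mathcal J_k}\omega_i^k\gamma_k(i)$. This sum is positive, because $\mathcal J_k$ contains a maximizer of $\gamma_k$ and $Ax_k\ne b$. Hence $Me\ne0$, and Step 3 reads

$$x_{k+1}-x^*=e-(2-\delta)p,\qquad p=\frac{e^TMe}{\|Me\|_2^2}\,Me.$$

Here $p$ is the projection in Lemma 2.1. By (2.1), the squared error decreases by exactly $\delta(2-\delta)\|p\|_2^2$. By (2.2) and the definitions,

$$\omega_{\max}\lambda_{\max}^{block}\|p\|_2^2\ \ge\ \omega_{\max}\,p^TD_kp\ \ge\ p^TMp\ \ge\ e^TMe\ \ge\ \omega_{\min}|\mathcal J_k|\,\varepsilon_k. \tag{2.4}$$

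Finally, $x^*$, $x_0$ and all the directions $d_j$ lie in $\operatorname{range}(A^T)$. So $e$ is a combination of orthonormal eigenvectors of $A^TA$ with eigenvalues at least $\sigma_{\min}^2(A)$, and

$$\varepsilon_k\|A\|_F^2\ \ge\ \zeta\sum_{i=1}^m\gamma_k(i)\|A^{(i)}\|_2^2\ =\ \zeta\|Ae\|_2^2\ \ge\ \zeta\sigma_{\min}^2(A)\|e\|_2^2. \tag{2.5}$$

Inserting (2.4) and (2.5) into (2.1) gives (2.3). □

**Remark 2.1.** The statement in [8] calls $x^*$ "a solution" and $\sigma_{\min}(A)$ the minimum singular value. The least-norm solution and the smallest nonzero singular value are intended, as the abstract and Corollary 2.1 of [8] show. Example 2 below shows that the choice of $x^*$ matters.

The proof also covers the other possible reading, in which $x^*$ is any solution and $\sigma_{\min}^2(A)$ means $\lambda_{\min}(A^TA)$. In that case the last inequality of (2.5) holds for every $e$, and no other step uses the choice of $x^*$.

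**Remark 2.2.** In terms of the moments $\mu_j=e^TM^je$, inequality (2.2) is the classical Cauchy–Schwarz inequality $\mu_2^2\le\mu_1\mu_3$. The geometric form has the advantage that it holds, with the same proof, for the projection onto any subspace containing $Me$. The subspace $\operatorname{range}(A_{\mathcal J_k}^T)$ gives the exact iteration (1.2), for which $r^TMr=0$. The same argument therefore proves (2.3), with $\delta=1$, for (1.2) with the greedy blocks of Step 1.

The next corollary contains two consequences of the proof. Part (i) is [8, Corollary 2.1]. Part (ii) gives linear convergence even when $\omega_{\min}=0$, and it does not require normalized rows. For $\delta=\zeta=1$, its factor is the familiar bound for the single-row maximum distance rule; see [13, Section 4.3].

**Corollary 2.1.** *Assume the hypotheses of Theorem 2.1.*

*(i) If $\delta=1$, $\omega_i^k=1/|\mathcal J_k|$ and all rows of $A$ have norm one, then*

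$$\|x_{k+1}-x^*\|_2^2\le\left(1-\frac{\zeta\,|\mathcal J_k|\,\sigma_{\min}^2(A)}{m\,\lambda_{\max}(A_{\mathcal J_k}^TA_{\mathcal J_k})}\right)\|x_k-x^*\|_2^2.$$

*(ii) For every choice of the weights,*

$$\|x_{k+1}-x^*\|_2^2\le\left(1-\frac{\delta(2-\delta)\,\zeta\,\sigma_{\min}^2(A)}{\|A\|_F^2}\right)\|x_k-x^*\|_2^2.$$

*In particular, the algorithm either stops at $x^*$ or converges to it linearly.*

*Proof.* (i) The chain (2.4) involves only step $k$, so the three extrema in Theorem 2.1 may be taken at that step alone. Then $\omega_{\min}=\omega_{\max}$, $D_k=A_{\mathcal J_k}^TA_{\mathcal J_k}$ and $\|A\|_F^2=m$.

(ii) Let $s=\sum_{i\in\mathcal J_k}\omega_i^k>0$. Since $p^TP_ip\le\|p\|_2^2$, we may replace (2.4) by

$$s\|p\|_2^2\ge p^TMp\ge e^TMe\ge s\,\varepsilon_k.$$

Now apply (2.1) and (2.5). If the algorithm stops, it does so at a solution in $\operatorname{range}(A^T)$, which is $x^*$. □

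## 3. Examples

The algorithm is unchanged, so we refer to [8] for numerical experiments. The two examples below are exact.

### 3.1. Example 1. The bound is attained

Let $A=I_n$ with $n\ge2$, $b=0$, $x_0=(1,\dots,1)^T$ and $\zeta=1$, and use the weights $1/|\mathcal J_k|$. Whenever $x_k$ is a nonzero multiple of $x_0$, we have $\mathcal J_k=\{1,\dots,n\}$, $M=I_n/n$ and $p=e$. Hence $x_{k+1}=(\delta-1)x_k$.

Since $\lambda_{\max}^{block}=\sigma_{\min}(A)=1$ and $\|A\|_F^2=n$, the factor in (2.3) is $1-\delta(2-\delta)=(1-\delta)^2$. Thus (2.3) is an equality at every step, for every $\delta\in(0,1]$.

### 3.2. Example 2. The solution cannot be arbitrary

Take

$$A=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\qquad b=0,\qquad x_0=(1,1,0)^T,\qquad \delta=\zeta=1,$$

with both weights equal to $1/2$. Then $\mathcal J_0=\{1,2\}$ and $x_1=0$. Both singular values of $A$ equal $1$, and the factor in (2.3) is $0$. The inequality holds for the least-norm solution $x^*=0$. It fails for the solution $(0,0,1)^T$, which is at distance $1$ from $x_1$.

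## 4. Conclusions

We have reproved the convergence theorem of [8], with its original constant, for consistent systems without zero rows and initial vectors in the row space. The stepsize estimate of earlier proofs is replaced by the identity $p^TMp=e^TMe+r^TMr$, which follows from the orthogonality that defines the step. As a result, the averaged iteration and the exact block iteration are handled by the same argument.
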